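# A Dichotomy for the Shapley Value under Negation, Self-Joins and Endogenous Relations

Claude

*Autonomous unpublished manuscript*

## Abstract

The Shapley value measures how much a fact contributes to a query answer. For conjunctive queries with negation, its data complexity has been classified when there are no self-joins and exogenous facts may occur in every relation. We remove both restrictions.

Call a Boolean query *duplication invariant* if copying a database element together with its facts never changes the answer. For every such query, and every choice of relations that may hold only endogenous facts, we prove that computing the Shapley value is either in polynomial time or #P-hard. This covers unions of conjunctive queries with guarded negation and all homomorphism-closed queries. It also covers all equality-free first-order queries over databases in which no fact repeats a value. For unions of conjunctive queries with arbitrary safe negation, over arbitrary databases, the same criterion applies, with hardness under reductions that use polynomial advice.

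The frontier depends on which relations are endogenous. We give a query whose probabilistic evaluation is #P-hard, but whose Shapley value is tractable once two of its relations are endogenous.

## 1 Introduction

One way to explain a query answer is to divide the credit for it among the facts of the database. Livshits et al. [17] proposed to do so with the Shapley value. The *endogenous* facts are the players, the *exogenous* facts are taken for granted, and the query gives the worth of a coalition. For instance, the query

$$q()\ \text{:-}\ \mathrm{Supplies}(x,y),\ \mathrm{Supplies}(y,z),\ \neg\mathrm{Audited}(y)$$

asks whether goods pass through an unaudited intermediary, and the Shapley value ranks supply contracts by their part in this.

Reshef, Kimelfeld and Livshits [19] classified the conjunctive queries (CQs) with safe negation and without self-joins: the hierarchical ones are tractable, and the others are #P-hard. They left two questions on exact computation. The first concerns self-joins, as in the query above. The second concerns *endogenous relations*, which may not contain exogenous facts. It matters because their reductions rely on exogenous facts, while a user may wish to treat all contracts as players.

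Bienvenu, Figueira and Lafourcade [4] obtained dichotomies for constant-free unions of connected CQs and for connected homomorphism-closed graph queries. They also have partial results on negation and on databases without exogenous facts (see also [5]). Their route goes through dichotomies for probabilistic evaluation and model counting of monotone queries [1, 2, 9, 16]. With negation, probabilistic evaluation was classified for non-repeating queries by Fink and Olteanu [12], and for a two-variable fragment by Gribkoff et al. [15].

We answer the two questions together. To every query and every set $Y$ of endogenous relations we attach a semantic condition, being *$Y$-hierarchical*, and prove the following.

- For every duplication-invariant query, the Shapley value is computable in polynomial time if the condition holds, and is #P-hard otherwise (Theorem 3.3). Arities are arbitrary, and the query need not be monotone or existential.
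- The same criterion classifies all unions of CQs with safe negation. For those that are not duplication invariant, the reduction uses polynomial advice (Theorem 3.4).
- For self-join-free CQs with safe negation, endogenous relations do not move the frontier (Theorem 7.1). For unions with self-joins and negation they do (Theorem 7.2).

By the last result, a classification of probabilistic evaluation cannot settle our problem: some queries are hard there and easy here. This contrasts with the theorem of Amarilli and Kimelfeld [3] that, for self-join-free CQs, unweighted counting has the same frontier as probabilistic evaluation.

Our proofs do not use earlier database dichotomies, but they borrow several ideas. We expand a query into homomorphism counts, following Curticapean, Dell and Marx [8]. Our coefficients are a relational version of the sums over fractures of Roth, Schmitt and Wellnitz [20], and we show that they are nonzero by counting fixed points of $p$-groups, as in [11, 20]. Deriving #P-hardness from polynomially large bounded-degree patterns follows Curticapean [7]. The algorithm evaluates a Bethe-type product formula [21] in a gluing algebra [14].

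Section 2 fixes terminology and Section 3 states the dichotomy. Sections 4 and 5 prove its two sides. Section 6 treats unguarded negation, Section 7 examines the effect of endogenous relations, and Section 8 concludes.

## 2 Preliminaries

### Databases and Queries

A *database* is a finite set of facts over a fixed finite schema. Its *elements* are the constants that occur in it. A *Boolean query* $q$ maps databases to $\{0,1\}$ and is invariant under all permutations of the constants that fix some finite set $C$ pointwise.

A CQ¬ is a Boolean CQ with negated atoms in which every variable occurs in a positive atom, and a UCQ¬ is a finite union of these. It is *guarded* if the variables of each negated atom occur together in a positive atom of the same disjunct.

For a list of atoms, let $A_x$ be the set of positions of the atoms that contain the variable $x$. The list is *hierarchical* if any two sets $A_x,A_y$ are nested or disjoint.

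To *duplicate* an element $c\notin C$ is to replace $D$ by $D\cup D[c\to c']$, where $c'\notin C$ is fresh. A query is *duplication invariant* if this never changes its value.

**Lemma 2.1.** *The following queries are duplication invariant:*

1. *queries closed under homomorphisms that fix $C$;*
2. *guarded UCQ¬s;*
3. *$D\mapsto\varphi(D^\circ)$, where $\varphi$ is an equality-free first-order sentence under the active-domain semantics, and $D^\circ$ consists of the facts of $D$ that repeat no constant.*

*Proof.* Let $D'$ result from duplicating $c$, and let $h$ map $c'$ to $c$. Then $D$ and $D'$ are homomorphically equivalent, which gives (1). A fact that does not contain both $c$ and $c'$ is in $D'$ exactly when its image is in $D$. This gives (2), since no guard is mapped to a fact containing both. For (3), assume $D=D^\circ$. Then the equivalence also holds for facts that contain both, and induction on formulas shows that $h$ preserves truth. ∎

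### The Shapley Value

An input database is partitioned into exogenous facts $D_{\mathsf x}$ and endogenous facts $D_{\mathsf n}$. For $f\in D_{\mathsf n}$, the value $\mathrm{Shapley}(D,q,f)$ is the expected change of $q$ caused by $f$ when the endogenous facts are added to $D_{\mathsf x}$ in a uniformly random order.

Let $D_\theta$ consist of $D_{\mathsf x}$ and each endogenous fact independently with probability $\theta$. Owen's formula [18] states that

$$\mathrm{Shapley}(D,q,f)=\int_0^1\mathbb E\big[q(D_\theta\cup\{f\})-q(D_\theta\setminus\{f\})\big]\,d\theta. \tag{1}$$

For a numerical query $F$, let $N_k(D,F)$ be the sum of $F(D_{\mathsf x}\cup E)$ over the $k$-subsets $E$ of $D_{\mathsf n}$. Knowing these numbers is equivalent to knowing the polynomial $\mathbb E\,F(D_\theta)$. The numbers for $D$ and $D\setminus\{f\}$ determine (1) in polynomial time.

For a set $Y$ of relation symbols, $\mathrm{SV}(q,Y)$ is the problem of computing $\mathrm{Shapley}(D,q,f)$ when all facts of $D$ over $Y$ are endogenous. The setting of [19] is $Y=\emptyset$. Reductions are polynomial-time Turing reductions unless stated otherwise.

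We often use the *fixed-point principle*: if a $p$-group permutes the terms of an integer sum and preserves their values, then the sum is congruent modulo $p$ to the sum of the fixed terms.

## 3 The Dichotomy

A *pattern* $H$ is a finite list of atoms with variables and arbitrary constants. It is *simple* if no atom is repeated. For simple $H$, let $q(H)$ be the value of $q$ after replacing the variables by distinct fresh constants. For other patterns, let $q(H)=0$.

A *splitting* $\rho$ of $H$ chooses a partition $\rho_x$ of each $A_x$. The pattern $H_\rho$ uses a separate variable for each block. For a partition $\pi$, put $\mu(\pi)=(-1)^{|\pi|-1}(|\pi|-1)!$, and let $\mu(\rho)=\prod_x\mu(\rho_x)$. Define

$$\kappa(H)=\sum_\rho\mu(\rho)\,q(H_\rho),\qquad\text{so that}\qquad q(H)=\sum_\rho\kappa(H_\rho) \tag{2}$$

by Möbius inversion on partition lattices. We write $\kappa_F$ for the same quantity defined from a numerical query $F$. Note that $\sum_\rho\mu(\rho)=0$ if some variable occurs in two atoms.

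For simple $H$, let $H^m$ list each atom $\alpha$ exactly $m_\alpha\ge1$ times, and form the power series

$$K_H(w)=\sum_m\kappa(H^m)\prod_{\alpha\in H}\frac{w_\alpha^{m_\alpha}}{m_\alpha!}.$$

Weights on atoms or facts are *admissible* if those over $Y$ all equal one indeterminate $t$, and the others are independent indeterminates.

**Definition 3.1.** The query $q$ is *$Y$-hierarchical* if $K_H=0$ under admissible weights for every simple non-hierarchical $H$. It is *weakly hierarchical* if $\kappa(H)=0$ for every such $H$.

The first property implies the second, by the lowest-degree term of $K_H$.

**Example 3.2.** Let $q()\ \text{:-}\ R(x),S(x,y),T(y)$, and let $H$ be its body. Only the trivial splitting of $H$ satisfies $q$. Hence $\kappa(H)=1$, and $q$ is not weakly hierarchical. ∎

**Theorem 3.3.** *Let $q$ be a duplication-invariant Boolean query and $Y$ a set of relation symbols. If $q$ is $Y$-hierarchical, then $\mathrm{SV}(q,Y)$ is solvable in polynomial time. Otherwise, it is #P-hard.*

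Facts that a query ignores can be deleted without changing other Shapley values. By Lemma 2.1(3), the theorem therefore classifies every equality-free first-order query over databases in which no fact repeats a constant.

**Theorem 3.4.** *Let $q$ be any UCQ¬. If $q$ is $Y$-hierarchical, then $\mathrm{SV}(q,Y)$ is solvable in polynomial time. Otherwise, it is #P-hard under reductions with polynomial advice, and so is not solvable in polynomial time unless the polynomial hierarchy collapses.*

We record two properties of the coefficients.

*Freezing.* Suppose that $H$ is simple and $\kappa(H)\ne0$, and let $V$ be a set of its variables. We can split the variables outside $V$ and replace them by fresh constants so that the resulting pattern still has $\kappa\neq0$. Indeed, (2) expresses $\kappa(H)$ as a linear combination of the coefficients of these patterns.

*Blowing up.* For simple $H$, let $H^{(n)}$ be the database that has $n_x$ constants for each variable $x$ and contains all the resulting instances of each atom. Give the instances of $\alpha$ the weight $w_\alpha$, and let $w^E$ be the product of the weights in $E$. Then

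$$\frac{\kappa(H^m)}{\prod_\alpha m_\alpha!}\ \text{ is the coefficient of }\ w^m\prod_xn_x\ \text{ in }\sum_{E\subseteq H^{(n)}}q(E)\,w^E. \tag{3}$$

To see this, classify lists of instances by the splitting $\rho$ of $H^m$ that they induce. A variable $x$ contributes the factor $n_x(n_x-1)\cdots(n_x-|\rho_x|+1)$, whose linear coefficient is $\mu(\rho_x)$.

## 4 Algorithm for the Tractable Cases

Let $L\supseteq C$ be finite. A fact is *ground* if all its elements are in $L$, and a database is *free* if it has no ground facts. Let $D\oplus D'$ be the union of $D$ and $D'$ after their elements outside $L$ are renamed apart.

Consider formal rational combinations of databases. Call $\sum a_iD_i$ *null* if $\sum a_i\,q(D_i\oplus B)=0$ for every database $B$. The quotient by the null combinations is a commutative algebra $\mathcal A_L$ with product $\oplus$, and $q$ is a linear functional on it. We write $[D]$ for the class of $D$. If $L\subseteq L'$, then $[D]\mapsto[D]$ is a well-defined linear map $\mathcal A_{L'}\to\mathcal A_L$.

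For a weighted database $U$, put

$$z(U)=\sum_{E\subseteq U}w^E[E].$$

Its constant term is $1$, so it is invertible as a power series.

**Lemma 4.1.** *Let $U$ be free. Let $U_i\subseteq U$ and integers $n_i$ satisfy $\sum_{i:E\subseteq U_i}n_i=1$ for every nonempty $E\subseteq U$ whose facts share an element outside $L$. Then*

$$z(U)=\prod_iz(U_i)^{n_i}$$

*holds (a) under admissible weights, if $q$ is $Y$-hierarchical, and (b) under independent weights modulo their squares, if $q$ is weakly hierarchical.*

*Proof.* Let $V$ be a free weighted database, and let $B$ be a database that shares only elements of $L$ with it. Apply (2) to every list of facts of $V$, viewing its elements outside $L$ as variables and those of $B$ as constants. This gives

$$q\big([B]\,z(V)\big)=\sum_H\frac{\kappa(B,H)}{|H|!}\hom(H,V).$$

Here $H$ ranges, up to renaming of variables, over lists of non-ground atoms with constants in $L$, and $(B,H)$ is the concatenated list. The value $\hom(H,V)$ sums the product of the image weights over all maps of $H$ into $V$ that send variables outside $L$ and are injective on the variables of each atom. Such pairs of a pattern and a map correspond exactly to pairs of a list of facts and a splitting.

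Non-hierarchical patterns contribute nothing. In case (a), group the lists by their underlying simple pattern $H$. For each map, the group contributes a multiple of $K_{(B,H)}$, with the weights of $B$ divided out and the image weights substituted. This is zero. In case (b), simple patterns have coefficient zero, and the others contribute multiples of squares.

A connected hierarchical $H$ has a variable that occurs in all its atoms. Hence $\hom(H,U)=\sum_in_i\hom(H,U_i)$. Now move the negative powers to the left side of the claimed identity. The two sides become $z(V)$ and $z(V')$ for disjoint unions $V$ and $V'$. These have equal hom values for connected hierarchical patterns, and so, by multiplicativity, for all hierarchical patterns. Since $B$ was arbitrary, the identity follows. ∎

Let $U_S$ be the set of facts of $U$ that contain all elements of $S$. By inclusion–exclusion, one instance of the lemma is

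$$z(U)=\prod_{S\ne\emptyset,\ S\cap L=\emptyset}z(U_S)^{(-1)^{|S|-1}}. \tag{4}$$

To use (4) as an algorithm, we need $\mathcal A_L$ to be finite-dimensional.

**Lemma 4.2.** *If $q$ is duplication invariant and weakly hierarchical, then $[D]^2=[D]$ for all $D$ and $L$.*

*Proof.* We use induction on the number $d$ of elements outside $L$, for all $L$ at once, and then on $|D|$. Ground facts are idempotent factors, so assume that $D$ is free. The case $d\le1$ is duplication invariance.

Otherwise, choose an element $y\notin L$, and let $X$ be the other elements outside $L$. Write $D=r\sqcup s\sqcup c$, where $r$ has the facts without $y$, and $c$ has the facts without elements of $X$. Build $D_p$ from $p$ copies of $X$ (rows) and $p$ copies of $y$ (columns). It has a copy of $r$ for each row, of $c$ for each column, and of $s$ for each pair. The induction hypothesis, applied with larger sets $L$, gives $[D_p]=[D]$.

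Apply Lemma 4.1(b) to $D_p$. Use exponent $1$ for the facts meeting a given row, $1$ for those meeting a given column, and $-1$ for those meeting both. Comparing coefficients of the product of all weights expresses $[D_p]$ as a sum over the ways to divide each copy of $s$ into three parts. Let $\iota(s')$ be the coefficient of $w^{s'}$ in $z(s)^{-1}$. It is an integer polynomial in the classes of the subsets of $s'$. For $p=1$ we get

$$[D]=\sum_{s_1\sqcup s_2\sqcup s_3=s}[r\cup s_1]\,[c\cup s_2]\,\iota(s_3). \tag{5}$$

For a prime $p$, call two integer combinations congruent if their values are congruent modulo $p$ in every context $B$. This is a ring congruence. Let $\mathbb Z_p^2$ rotate the rows and columns. In a fixed term, all copies of $s$ are divided alike. Repeated parts at one row or column can be merged by the induction hypothesis, so

$$[D]\equiv\sum_{s_1\sqcup s_2\sqcup s_3=s}[r\cup s_1]^p\,[c\cup s_2]^p\,\iota(s_3)^{p^2}. \tag{6}$$

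If $s\ne D$, then all subsets of $s$ are idempotent, so $\iota(s_3)^p\equiv\iota(s_3)$. By (5) and (6), $[D]\equiv[D]^p$. Take $p=2$. As $q$ is Boolean, this congruence is an equality.

If $s=D$, then $[D]$ occurs on the right of (5) twice with sign $+$, and once with sign $-$ inside $\iota(s)$. The remaining terms involve only smaller databases and sum to zero. They are unchanged modulo $p$ in (6). Hence $[D]\equiv2[D]^p-[D]^{p^2}$. For $p=2$ this gives $[D]=[D]^4$. For $p=3$ it says that three Boolean values sum to $0$ modulo $3$, so $[D]=[D]^3$. Thus $[D]^2=[D]^4=[D]$. ∎

**Lemma 4.3.** *Under the same assumptions, every $\mathcal A_L$ is finite-dimensional.*

*Proof.* Let $V_{L,r}$ be the span of the databases in which each fact has at most $r$ elements outside $L$. We show by induction on $r$ that it is finite-dimensional. For $r=0$ there are finitely many such databases.

For $r>0$, use (4) modulo squares. It writes the class of any such database as a polynomial in ground facts and in sub-databases whose facts share an element $a\notin L$. After renaming, $a$ is one fixed constant, so the latter classes lie in the image of $V_{L\cup\{a\},r-1}$. Finitely many of them span the rest. Thus $V_{L,r}$ lies in an algebra generated by finitely many commuting idempotents. ∎

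*Proof of the positive side of Theorem 3.3.* Give endogenous facts the weight $t$ and exogenous facts the weight $t'$. This specializes admissible weights. We compute $z(U)$ in $\mathcal A_L$ up to total degree $|D|$, starting from $U=D$ and $L=C$.

1. Remove the ground facts $f$, and record their factors $1+w_f[f]$.
2. For each nonempty $U_S$ in (4), compute $z(U_S)$ recursively in $\mathcal A_{L\cup S}$, and map it to $\mathcal A_L$.
3. Combine the results by (4), and multiply by the recorded factors.

Each call makes $O(|U|)$ recursive calls and lowers the number of elements outside $L$ in each fact. So the depth and $|L\setminus C|$ are bounded by the maximal arity. Up to renaming, finitely many algebras and maps occur, and their tables are built into the algorithm. Each level multiplies and inverts polynomially many truncated series in two variables, so the time and the bit lengths are polynomial.

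The coefficient of $t'^{\,|D_{\mathsf x}|}t^k$ in $q(z(D))$ is $N_k(D,q)$. Running the algorithm also on $D\setminus\{f\}$ gives the Shapley value. ∎

## 5 Hardness

### 5.1 From the Shapley Value to Counting

We first recover counts from Shapley values without adding exogenous facts. Put

$$\Delta_W=\sum_{W'\subseteq W}(-1)^{|W\setminus W'|}[W'].$$

Then $[W]=\sum_{W'\subseteq W}\Delta_{W'}$, and $\Delta_{W\oplus B}=\Delta_W\Delta_B$ for free $B$. Write the expected class of $D_\theta$ as $\sum_jc_j(D)\theta^j$.

Fix a nonempty free $B$ such that, for some $n$, all $B'\subseteq B$ satisfy $[B']^{n+1}=[B']^n$. These classes generate a finite-dimensional algebra in which $\delta=\Delta_B$ has integer eigenvalues. For each eigenvalue $\lambda\ne0$, let $e_\lambda$ be its spectral idempotent. Define $\pi_\lambda(x)=e_\lambda(\delta/\lambda)^x$ by the binomial series, which terminates. Then $\pi_\lambda$ is a polynomial, and $\delta^M=\sum_\lambda\lambda^M\pi_\lambda(M)$ for all large $M$.

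**Lemma 5.1.** *Let $q$ be any Boolean query, let $B$ be as above, and fix a database $W$. With an oracle for $\mathrm{SV}(q,Y)$, given a free input database $D$ and a number $j$, we can compute in polynomial time*

$$q\Big(\Delta_W\ \pi_\lambda\big(-\tfrac{j+|W|}{|B|}\big)\ c_j(D)\Big).$$

*Proof.* Let $X$ be the $\oplus$-sum of $W$ and $M\geq1$ copies of $B$, all endogenous, and fix $f\in X$. By (1),

$$\sum_{f\in X'\subseteq X}(-1)^{|X\setminus X'|}\,\mathrm{Shapley}(D\oplus X',q,f)=\sum_{i=0}^{|D|}\frac{q(\Delta_W\delta^Mc_i(D))}{i+|W|+M|B|},$$

since each fact of $X\setminus\{f\}$ contributes a factor $\theta$ to the integrand. The copies of $B$ are interchangeable, so the left side needs only polynomially many oracle calls.

Multiply by the product of the denominators. For large $M$, the result is $\sum_\lambda\lambda^MR_\lambda(M)$, where each $R_\lambda$ is a polynomial of degree at most $|D|+O(1)$. Its values at $O(|D|)$ consecutive integers determine the $R_\lambda$ through a confluent Vandermonde system. Evaluate $R_\lambda$ at $-(j+|W|)/|B|$. Only the term $i=j$ survives, multiplied by a known nonzero number. ∎

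**Corollary 5.2.** *Let $q$ be duplication invariant. Fix $a\in\mathcal A_L$ and a free $B$, and let $G(E)=q\big(a\,([B]-1)\,[E]\big)$. Computing $N_k(D,G)$ for free input databases reduces to $\mathrm{SV}(q,Y)$.*

*Proof.* We may assume $a=[A]$. Then $a([B]-1)$ is the sum of $\Delta_X$ over the subsets $X$ of $A\oplus B$ that meet $B$. Each such $X$ has an element $c\notin L$. Add its other elements to $L$, keeping them apart from $D$. Apply Lemma 5.1 with the facts of $X$ that contain $c$ in the role of $B$, and the rest as $W$. By duplication invariance, $n=1$. Hence $\pi_\lambda=e_\lambda$ and $\Delta_X=\Delta_W\sum_\lambda\lambda e_\lambda$. We thus obtain every coefficient of $\mathbb E\,G(D_\theta)$. ∎

Both reductions below use databases of a special shape. An atom with constants in $L$ is a *row*, *column* or *cell atom* if its set of variables is $\{x\}$, $\{y\}$ or $\{x,y\}$, respectively. A *matrix database* consists of instances of such atoms, where $x$ ranges over *rows* and $y$ over *columns*. Rows and columns are disjoint sets of constants outside $L$. The *state* of a row, column or cell is the set of atoms instantiated there.

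### 5.2 Queries That Are Not Weakly Hierarchical

For $S\subseteq\mathbb Z_n^2$, let $\mathrm{Cay}(S)$ be the bipartite graph on two copies of $\mathbb Z_n^2$ with the edges $(u,u+s)$, $s\in S$. The *honeycomb* is $T_n=\mathrm{Cay}(\{(0,0),(1,0),(0,1)\})$.

A *constraint system* on $T_n$ gives each vertex a finite domain and each edge a binary relation. Counting its solutions is #P-hard. Indeed, equality constraints on one of the three matchings leave a toroidal grid, which can hold the tableau of a nondeterministic computation. Unused vertices get singleton domains, so $n$ may be increased freely.

A *token* is a triple $z=(v,a,\beta)$ of a vertex, a value in its domain, and a bit $\beta_e$ for each edge $e$ at $v$. Its sign $\varepsilon(z)$ is $-1$ to the number of zero bits. Two tokens at the ends of $e$ are *linked* if both have $\beta_e=1$ and their values satisfy the relation of $e$.

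**Lemma 5.3.** *Let $d=2n^2$. Let $\gamma$ be a symmetric function of $d$ tokens that depends only on their vertices and on which pairs are linked. Write $\gamma(T')$ for its value when there is one token per vertex and $T'$ is the set of linked edges. Then*

$$\sum_{z_1,\dots,z_d}\gamma(z_1,\dots,z_d)\prod_i\varepsilon(z_i)=d!\cdot\hat\gamma\cdot\#\text{solutions},\qquad\hat\gamma=\sum_{T'\subseteq T_n}(-1)^{|T_n\setminus T'|}\gamma(T').$$

*Proof.* If a tuple misses a vertex, then by connectivity some edge $e$ has exactly one end represented. Flipping $\beta_e$ in the first token at that end preserves $\gamma$ and reverses the sign. So these tuples cancel.

In the other tuples, fix the values and sum over the two bits of each edge. This gives zero if the relation of the edge is violated. Otherwise, it gives the difference between the linked and the unlinked case. ∎

**Proposition 5.4.** *If $q$ is duplication invariant and not weakly hierarchical, then $\mathrm{SV}(q,Y)$ is #P-hard for every $Y$.*

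*Proof.* All inputs in this proof are entirely endogenous.

**Step 1: A two-variable witness.** By freezing, some simple non-hierarchical pattern with only two variables has $\kappa\ne0$. Add its constants to $L$. Let $B_0$ be its ground part and $H$ the rest. The sets $\mathcal R,\mathcal T,\mathcal S$ of row, column and cell atoms of $H$ are nonempty.

For free $B$, put $k(B)=\sum_\rho\mu(\rho)\,q(B_0\oplus H_\rho\oplus B)$. Then $k(\emptyset)\ne0$. We claim that $k$ is not constant. Let $\nu$ be the uniform distribution on splittings. Since $\sum_\rho\mu(\rho)=0$, also $\nu+\eta\mu$ is a distribution for small $\eta>0$. Consider the expectation of $q$ on $B_0$ together with many disjoint, independently split copies of $H$. If $k$ were constant, each change of one copy from $\nu$ to $\nu+\eta\mu$ would add $\eta\,k(\emptyset)$ to it. This is impossible, since the expectation stays in $[0,1]$.

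Choose $B$ with $k(B)\ne k(\emptyset)$, and let $G(E)=q(B_0\oplus B\oplus E)-q(B_0\oplus E)$. Then $G$ is integer-valued, is invariant under duplicating rows and columns, and has $\kappa_G(H)\ne0$. By Corollary 5.2, we can compute $N_k(D,G)$ on matrix databases.

**Step 2: Separating the sizes.** Let $N_{i,j,k}(D)$ be the sum of $G$ over the subsets with $i$ row facts, $j$ column facts and $k$ cell facts. For a prime $\ell>|D|$, obtain $D'$ by replacing each row with $\ell$ copies and each column with $\ell^2$ copies. Rotate the copies of each row and each column independently. The fixed subsets of $D'$ are the blow-ups of subsets of $D$. So, for $i,j\le|D|$,

$$N_{\ell i+\ell^2j+\ell^3k}(D',G)\equiv N_{i,j,k}(D)\pmod\ell.$$

As $|N_{i,j,k}(D)|\le2^{|D|}$, Chinese remaindering computes it in polynomial time.

**Step 3: An integer graph parameter.** Fix $\mathcal S'\subseteq\mathcal S$ and a bipartite graph $\Gamma$. For a left vertex $z$ and $b\subseteq\mathcal R$, let the symbol $z_b$ stand for a row that is a copy of $z$ and has state $b$. Treat right vertices likewise, using $\mathcal T$. A monomial in these symbols describes a set of rows and columns. Between copies of adjacent vertices, offer the cell facts of $\mathcal S'$. Let $\Lambda_k$ map the monomial to the sum of $G$ over all ways to add $k$ offered facts.

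As a function of the exponents $m_z$ of the symbols $z_\emptyset$, this sum is an integer combination of products of binomials $\binom{m_z}{i}$ with $i\le k$. We use this expression to extend $\Lambda_k$ to negative $m_z$, and then extend it linearly. Put

$$\langle z\rangle=\sum_\pi\mu(\pi)\prod_{b\in\pi}\frac{z_b}{z_\emptyset},\qquad g_k(\Gamma)=\Lambda_k\Big(\prod_{z\in\Gamma}\langle z\rangle\Big)\in\mathbb Z,$$

where $\pi$ ranges over the partitions of $\mathcal R$ or of $\mathcal T$, according to the side of $z$. For any list of vertices, possibly with repetitions, $\Lambda_k(\prod_i\langle z_i\rangle)$ is $g_k$ of the graph that the list induces on its positions.

Given signs $\varepsilon(z)$ and unary numbers $N$ and $k$, we claim that we can compute

$$\Lambda_k\Big(\big(\textstyle\sum_{z\text{ left}}\varepsilon(z)\langle z\rangle\big)^N\big(\sum_{z\text{ right}}\varepsilon(z)\langle z\rangle\big)^N\Big). \tag{7}$$

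For each left $z$ and each $a\subseteq\mathcal R$, take copies of $z$ with the endogenous row facts $a$. Their number is $M_+$ or $M_-$, according to the sign $\varepsilon(z)(-1)^{|\mathcal R\setminus a|}$. Do the same on the right with $M'_\pm$, and add all offered cell facts. For this database,

$$\sum_{i,j}N_{i,j,k}\,\sigma^i\tau^j=\Lambda_k\Big(\prod_{z\text{ left},\,a}\big(\textstyle\sum_{b\subseteq a}\sigma^{|b|}z_b\big)^{M_\pm}\displaystyle\prod_{z\text{ right},\,a}\big(\textstyle\sum_{b\subseteq a}\tau^{|b|}z_b\big)^{M'_\pm}\Big).$$

Each $N_{i,j,k}$ is a polynomial of degree at most $i+j+2k$ in the four multiplicities. Interpolate it, and substitute $M_\pm=\pm M$ and $M'_\pm=\pm M'$. The factors that belong to a left vertex $z$ multiply to

$$\exp\Big(M\varepsilon(z)\sum_a(-1)^{|\mathcal R\setminus a|}\log\sum_{b\subseteq a}\sigma^{|b|}\frac{z_b}{z_\emptyset}\Big).$$

The alternating sum keeps the monomials whose sets $b$ cover $\mathcal R$. Its lowest term is therefore $\sigma^{|\mathcal R|}\langle z\rangle$. Hence the coefficient of $(MM'\sigma^{|\mathcal R|}\tau^{|\mathcal T|})^N$ is (7) divided by $N!^2$.

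**Step 4: Complete graphs.** Let $k=|\mathcal S|$. The alternating sum of $g_k(K_{1,1})$ over all $\mathcal S'\subseteq\mathcal S$ keeps the choices with exactly one instance of each cell atom. Such a choice determines a splitting $\rho$ of $H$. If $\rho_x$ has $a$ blocks that meet $\mathcal R$ and $e$ other blocks, then the row side contributes

$$(-1)^{a-1}(a-1)!\cdot(-a)(-a-1)\cdots(-a-e+1)=\mu(\rho_x).$$

The column side is the same, so the alternating sum is $\kappa_G(H)\ne0$. Fix $\mathcal S'$ with $g_k(K_{1,1})\ne0$, and a prime $p$ that does not divide this value.

For every power $N$ of $p$,

$$g_{kN^2}(K_{N,N})\equiv g_{kN}(K_{1,N})\equiv g_k(K_{1,1})\not\equiv0\pmod p.$$

To prove this, add a large power of $p$ to the exponent of every $z_\emptyset$. The binomials do not change modulo $p$, and all terms become sums over actual databases. Rotate the left vertices by $\mathbb Z_N$. In a fixed term they all have the same partition and the same facts, so the term arises from a single left vertex by duplicating rows. Also $\mu(\pi)^N\equiv\mu(\pi)$. This proves the first congruence, and rotating the right vertices proves the second.

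**Step 5: Finding a honeycomb.** Let $n$ be a power of $p$, let $N=n^2$, and write $g=g_{kN^2}$. Put $\phi(S)=g(\mathrm{Cay}(S))\bmod p$. This function is translation invariant, with $\phi(\emptyset)=0$ and $\phi(\mathbb Z_n^2)\ne0$. For a set $Q$ disjoint from $S$, write $\nabla_Q\phi(S)=\phi(S\cup Q)-\phi(S)$.

Translations permute the $p^2$ cosets of $p\mathbb Z_n^2$ transitively. By the fixed-point principle, the alternating sum of $\phi$ over all unions of cosets is nonzero. Let $Q_0,Q_1,Q_2$ be the cosets of $(0,0),(1,0),(0,1)$. Then $\nabla_{Q_0}\nabla_{Q_1}\nabla_{Q_2}\phi(S)\ne0$ for some union $S$ of other cosets.

Order each $Q_i$ and telescope. We obtain $s_i\in Q_i$ with

$$\nabla_{\{s_0\}}\nabla_{\{s_1\}}\nabla_{\{s_2\}}\phi(S')\ne0,$$

where $S'$ is $S$ together with the predecessors of each $s_i$ in $Q_i$. There are polynomially many candidates $(S,s_0,s_1,s_2)$. For each of them, $s_1-s_0$ and $s_2-s_0$ form a basis of $\mathbb Z_n^2$, so $T=\mathrm{Cay}(\{s_0,s_1,s_2\})$ is a copy of $T_n$. Consider

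$$\hat\gamma=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}\,g(\mathrm{Cay}(S')\cup T').$$

The edge sets $T'$ fixed by all translations are the unions of the three matchings. So $\hat\gamma$ is congruent to the third difference above, and some candidate has $\hat\gamma\ne0$.

Given a constraint system on $T$, let $\Gamma$ be the graph on its tokens in which tokens at $u$ and $v$ are adjacent if $v-u\in S'$ or if they are linked. Apply Lemma 5.3 to the function that equals $\Lambda_{kN^2}(\prod_i\langle z_i\rangle)$ on tuples with $N$ tokens on each side, and zero elsewhere. It shows that (7), with $kN^2$ in place of $k$, equals $N!^2\,\hat\gamma\cdot\#\text{solutions}$.

We first use a system with exactly one solution to compute $\hat\gamma$ for each candidate. A candidate with $\hat\gamma\ne0$ then lets us count the solutions of any system. ∎

### 5.3 Weakly Hierarchical Queries

The next proposition completes the proof of Theorem 3.3.

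**Proposition 5.5.** *If $q$ is duplication invariant and weakly hierarchical, but not $Y$-hierarchical, then $\mathrm{SV}(q,Y)$ is #P-hard.*

*Proof.* For a matrix database $U$, let $U_u$, $U_v$ and $U_{uv}$ be the facts that contain row $u$, column $v$, and both. Identity (4) becomes

$$z(U)=\prod_uz(U_u)\prod_vz(U_v)\prod_{u,v}z(U_{uv})^{-1}. \tag{8}$$

**Step 1: Identity (8) fails for some $L$ and $U$ under admissible weights.** Suppose otherwise. Let $H$ be simple, with variables $x,y$ that violate the hierarchy. In $H^{(n)}$, fix the multiplicities of all other variables and put their copies in $L$. The non-ground facts form a matrix database. By (8), its value is $a(n_y)^{n_x}\,b(n_x)^{n_y}\,c^{-n_xn_y}$, where $a,b,c$ are the values for one row, column and cell. The coefficient of $n_xn_y$ is

$$(\log a)'(0)+(\log b)'(0)-\log c+\log a(0)\log b(0).$$

Each term is independent of the row atoms, of the column atoms, or of the cell atoms. So inclusion–exclusion over the deletion of atoms of $H$ gives zero. This holds for all values of the other multiplicities. By (3), $K_H=0$ under admissible weights, contrary to the assumption on $q$.

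By Lemmas 4.2 and 4.3, $\mathcal A_L$ is a finite product of copies of $\mathbb Q$. So (8) fails under some algebra homomorphism $\chi:\mathcal A_L\to\mathbb Q$, and $\chi$ is Boolean on databases. Some free $B$ has $\chi(B)=0$, since otherwise $\chi(z(U))=\prod_f(1+w_f)$ would satisfy (8).

Let $e$ be the primitive idempotent of $\chi$. Then $q(e([B]-1)[E])=-q(e)\chi(E)$, and $q(e)\ne0$ because $e$ is not null. By Corollary 5.2, we can compute $N_k(D,\chi)$ on matrix databases.

**Step 2: A spin representation.** A *spin* is a family $I$ of cell states that contains $\emptyset$. Put $I(w)=\sum_{s\in I}w^s$.

Consider a database with one row, in state $r$, and no column facts. By duplication invariance, its value under $\chi$ depends only on $r$ and on the set $X$ of its nonempty cell states. Möbius inversion writes this value as $\sum_{I\supseteq X}\alpha_I(r)$ with integers $\alpha_I(r)$. Define $\beta_J(c)$ for columns in the same way.

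Let $Q(w)=\sum_s\chi(s)w^s$, summed over cell states. Let $m_{IJ}(w)=\sum_sm_{IJ}(s)w^s$ be the multilinear part of $I(w)J(w)/Q(w)$. It has integer coefficients and constant term $1$. Since (8) holds modulo squares, every matrix database $E$ with states $r_u,c_v,s_{uv}$ satisfies

$$\chi(E)=\sum_{(I_u),(J_v)}\ \prod_u\alpha_{I_u}(r_u)\prod_v\beta_{J_v}(c_v)\prod_{u,v}m_{I_uJ_v}(s_{uv}). \tag{9}$$

Moreover, $\sum_I\alpha_I(\emptyset)I(w)=\sum_J\beta_J(\emptyset)J(w)=Q(w)$, and so

$$\sum_J\beta_J(\emptyset)\,m_{IJ}(w)=I(w),\qquad\sum_I\alpha_I(\emptyset)\,m_{IJ}(w)=J(w). \tag{10}$$

A *pendant* cell at a row or column is one whose other end occurs nowhere else. By (10), a pendant cell in state $s$ simply restricts the spin to families that contain $s$.

**Step 3: Nonnegativity.** Discard the spins whose function $\alpha_I$ or $\beta_J$ is identically zero. We claim that $m_{IJ}(s)\in\{0,1\}$ for the others.

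Choose $r$ and $c$ with $\alpha_I(r)\beta_J(c)\ne0$. Take $a\ge1$ columns in state $c$, each with an arbitrary set of pendant cells. Add $j$ copies of a row that has state $r$, has a pendant cell for each state in $I$, and meets each of the $a$ columns in state $s$. By Lemma 4.2, with the $a$ columns added to $L$, the value of $\chi$ is the same for $j=1$ and $j=2$.

Möbius inversion over the pendant sets of the columns isolates the term of (9) in which all $a$ columns have spin $J$. This term is $\beta_J(c)^a\,h^j$, where

$$h=\sum_{I'\supseteq I}\alpha_{I'}(r)\,m_{I'J}(s)^a.$$

Thus $h\in\{0,1\}$. By downward induction on $I$, the terms with $I'\ne I$ do not depend on $a$. Comparing $a=1$ with $a=2$ gives $|\alpha_I(r)(m^2-m)|\le1$ for $m=m_{IJ}(s)$. As $m^2-m$ is even, it is zero.

**Step 4: A nonsingular $2\times2$ matrix.** Put $\alpha_I(w)=\sum_r\alpha_I(r)w^r$, and define $\beta_J(w)$ likewise. Choose sets of row, column and cell atoms. Give them admissible weights, and give all other atoms weight zero. Call a spin *active* if its polynomial $\alpha_I(w)$ or $\beta_J(w)$ is then nonzero.

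For some choice, the matrix $(m_{IJ}(w))$ on the active spins has rank at least two. Indeed, the spins with $\alpha_I(\emptyset)\neq0$ or $\beta_J(\emptyset)\ne0$ are always active. So rank one, together with (10), gives $m_{IJ}(w)Q(w)=I(w)J(w)$ on the active spins. If this held for every choice, then (9) would imply (8) for $\chi$.

Fix such a choice. Fix also a positive rational value of $t$ that keeps all nonzero polynomials $\alpha_I$, $\beta_J$ and all nonzero $2\times2$ minors nonzero. Put

$$I_s=\sum_{s'\subseteq s,\ s'\in I}t^{|s'|},\qquad v_I=(\log I_s)_s.$$

No $v_I$ is a convex combination of the points of other spins. Suppose that it were, with positive coefficients. Take a minimal state $s$ on whose membership the spins involved, including $I$, do not all agree. Coordinate $s$ takes exactly two values on them, according to membership. The combination can attain one of these values only if all its terms do, a contradiction.

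So the active row spins are distinct vertices of a polytope, and the same holds for columns. The graph of a polytope is connected, and no $m_{IJ}(w)$ is zero. If all minors on pairs of edges vanished, the rank would be one. Hence there are edges $\{I,I'\}$ and $\{J,J'\}$ with a nonzero minor.

An atom outside $Y$ can be absent, endogenous or exogenous. These options correspond to the projective values $0,t,\infty$ of its variable. The products $\alpha_I\alpha_{I'}$ and $\beta_J\beta_{J'}$ and the minor are, after homogenization, nonzero forms of degree two in each variable. So each of them is nonzero at some such setting (an argument from [16]). Fix these settings for rows, columns and cells. For cells, choose one with the fewest exogenous atoms, and let $P$ be the resulting nonsingular $2\times2$ matrix. It is nonnegative by Step 3.

We claim that $P$ has at least three positive entries. If no cell atom is exogenous, then all entries are at least $1$. Otherwise, suppose that the claim fails. After possibly swapping columns, $P$ is diagonal. Let $P_0$ be the matrix obtained by making one exogenous atom absent. Making that atom endogenous gives $P_0+tP$. Both are singular by minimality, yet

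$$\det(P_0+tP)=\det P_0+t\,(P_0^{11}P^{22}+P_0^{22}P^{11})+t^2\det P>0.$$

This proves the claim. In particular, $PP^{\mathsf T}$ is nonsingular and has positive entries.

**Step 5: The reduction.** Bulatov and Grohe [6] proved that, for every symmetric nonsingular $2\times2$ matrix $A$ with positive rational entries, it is #P-hard to compute $\sum_{\sigma:V\to\{1,2\}}\prod_{uu'\in E}A_{\sigma(u)\sigma(u')}$ for a graph $(V,E)$. We compute this sum for $A=PP^{\mathsf T}$.

Take a row for each vertex, a column for each edge, and a cell for each incidence, all with the settings of Step 4. For each cell state $s$, attach $j_s$ endogenous pendant copies of $s$ to every row, and $j'_s$ to every column. By (9) and (10), $\sum_kN_k(D,\chi)t^k$ is a sum over assignments of active spins. In it, the pendant cells contribute

$$\prod_s\Big(\prod_u(I_u)_s\Big)^{j_s}\Big(\prod_v(J_v)_s\Big)^{j'_s}.$$

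There are constantly many exponents, and each base has polynomially many possible values, all known and positive. Vandermonde interpolation therefore gives the total weight, without pendant cells, of the assignments with any given values of $\sum_uv_{I_u}$ and $\sum_vv_{J_v}$.

Since $\{I,I'\}$ is an edge of the polytope, the value $i\,v_I+(|V|-i)v_{I'}$ arises only when $i$ rows have spin $I$ and the rest have spin $I'$. The same holds for columns. Keep only these totals, divide each by its known nonzero factors $\alpha$ and $\beta$, and add them. The result is the required sum. ∎

## 6 Accounting for Unguarded Negation

An unguarded query such as $q()\ \text{:-}\ R(x,x),R(y,y),\neg R(x,y)$ need not be duplication invariant. Theorem 3.4 follows from Theorem 3.3 and the next proposition.

**Proposition 6.1.** *If a UCQ¬ $q$ is not duplication invariant, then it is not weakly hierarchical, and $\mathrm{SV}(q,Y)$ is #P-hard under reductions with polynomial advice for every $Y$.*

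We work with $F=1-q$, whose Shapley values are the negatives of those of $q$, and with its algebras. Two properties follow directly from the semantics.

- *Heredity.* If $F$ is zero on the sub-database induced by a set of constants containing $C$, then it is zero on the whole database.
- *Twins.* Replace an element outside $C$ by several elements, substituting them for its occurrences independently in all possible ways. This does not change $F$.

By assumption, duplicating some element $c$ of some database changes $F$. Let $L$ consist of $C$ and the other elements of this database. Write the database as $B_0\cup B_1$, with $B_0$ ground and $B_1$ free, and put $G(E)=F(B_0\oplus E)$. By heredity,

$$G(B_1)=1,\qquad G(B_1\oplus B_1\oplus E)=0\ \text{ for all free }E. \tag{11}$$

**Lemma 6.2.** *Computing $N_k(D,G)$ for free endogenous $D$ reduces to $\mathrm{SV}(q,Y)$.*

*Proof.* Let $n$ bound the number of variables in a disjunct of $q$. The class of a database is determined by its induced sub-databases with at most $n$ elements outside $L$, up to isomorphism. So the free databases span a finite-dimensional algebra $\mathcal B$. Moreover, $[E]^n[E']=[E]^n$ whenever $E'$ is induced in $E$. Thus every character $\chi$ of $\mathcal B$ is Boolean on databases, and $\chi(E)=1$ implies $\chi(E')=1$.

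The algebra $\mathcal B$ is a product of local algebras $e_\chi\mathcal B$. It suffices to compute $F([B_0]\,e_\chi\,c_j(D))$ for each $\chi$. If $\chi(B_1)=1$, then $[B_1]$ is invertible in $e_\chi\mathcal B$, and the value is zero by (11).

Otherwise, take a minimal free $B$ with $\chi(B)=0$. Then $\chi(\Delta_B)=-1$. In the notation of Section 5.1, let $u=\pi_{-1}(-1/|B|)$. Lemma 5.1 computes $F(\Delta_Wu^{|W|+j}c_j(D))$ for each fixed $W$.

The elements $\Delta_Wu^{|W|}$ with $W$ free span a subalgebra $\mathcal B'$ of $e_{-1}\mathcal B$, with the same unit. As $u$ is unipotent there, $\mathcal B'$ separates the characters, and so it contains $e_\chi$. We claim that it contains all of $e_\chi\mathcal B$.

Suppose not, and let $\mathfrak m$ be the maximal ideal of $e_\chi\mathcal B$. A unital subalgebra that spans $\mathfrak m/\mathfrak m^2$ is the whole local algebra. Hence some nonzero linear functional $\partial$, satisfying $\partial(ab)=\chi(a)\partial b+\chi(b)\partial a$, vanishes on $\mathcal B'$. Then $\partial\Delta_W=-|W|\chi(\Delta_W)\,\partial u$, which forces $\partial u\ne0$. Summing over $W\subseteq E$ gives

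$$\partial[E]=-\partial u\sum_{f\in E}\big(\chi(E)-\chi(E\setminus\{f\})\big).$$

By minimality, $\partial[B]=|B|\,\partial u\ne0$. Now obtain $B^*$ by replacing every element of $B$ outside $L$ with two twins. Then $[B^*]=[B]$. But every $B^*\setminus\{f\}$ contains an induced copy of $B$, so $\partial[B^*]=0$. This contradiction proves the claim.

For each $W_0\subseteq B_0$, we can therefore express $e_\chi u^{-j-|W_0|}$ in a fixed basis of $\mathcal B'$ made of elements $\Delta_Wu^{|W|}$. Applying Lemma 5.1 to the databases $W_0\oplus W$ yields $F(\Delta_{W_0}e_\chi c_j(D))$. Summing over $W_0$ completes the proof. ∎

*Proof of Proposition 6.1.* Let $K$ be the pattern obtained from $B_1$ by replacing $c$ with $N\ge2$ twin variables. Then $G(K)=1$. In a splitting of $K$, a *head* of a variable $x$ is a block that contains an atom whose only variable is $x$. Call the splitting *deficient* if, for some two variables, no head of one shares an atom with a head of the other.

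Deficient splittings are closed under refinement. Each of them refines a deficient splitting with one head per variable, obtained by merging the heads. The splittings of the latter kind are closed under meets. For each of them, $K_\rho$ contains an induced copy of $B_1\oplus B_1$, so $G(K_\rho)=0$.

By (2), $G(K_\rho)$ is the sum of $\kappa_G$ over the refinements of $\rho$. Inclusion–exclusion now shows that $\kappa_G(K_\rho)$ sums to zero over all deficient $\rho$. Since $G(K)=1$, some $\rho$ that is not deficient has $\kappa_G(K_\rho)\ne0$.

Join two heads of this splitting if they share an atom. The resulting graph has between $N$ and $|B_1|N$ vertices, and at least $\binom N2$ edges. In a hierarchical pattern such a graph has linearly many edges: in any set of variables, one with minimal $A_x$ has fewer neighbours than the maximal arity. So $K_\rho$ is non-hierarchical for large $N$. As $\kappa_q(B_0,K_\rho)=-\kappa_G(K_\rho)$, the query is not weakly hierarchical.

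Fox and Sudakov [13] showed that a graph of fixed positive edge density contains every bipartite graph of fixed maximum degree whose order is at most a suitable constant fraction of its own. Thus the graph of heads contains $T_n$ for some $N=O(n^2)$. Freeze all other variables. We get a simple pattern $H$ of polynomial size $k$, with variable set $V(T_n)$ and $\kappa_G(H)\ne0$. For each edge $e$, choose an atom $\alpha_e$ that contains both its ends.

For $H'\subseteq H$, let $g(H')$ be the coefficient of $\prod_{v\in V(T_n)}m_v$ in $N_k(H'^{(m)},G)$. By (3), $\sum_{H'}(-1)^{|H\setminus H'|}g(H')=\kappa_G(H)$. Hence, for some set $H_0$ of unchosen atoms, the alternating sum of $g(H_0\cup H'')$ over the sets $H''$ of chosen atoms is a nonzero number $\hat\gamma$. The advice for size $n$ consists of $H$, the atoms $\alpha_e$, the set $H_0$, and $\hat\gamma$.

Given a constraint system on $T_n$, build a database on its tokens. Instantiate each atom of $H_0$ in all ways that send every variable $v$ to a token at $v$. Do the same for each chosen atom $\alpha$, but require linked tokens on every edge $e$ with $\alpha_e=\alpha$.

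With $m_z$ duplicates of each token $z$, the count $N_k$ is a polynomial $\Phi(m)$ of degree $O(k)$. Let $\gamma(z_1,\dots,z_d)=\partial_{z_1}\cdots\partial_{z_d}\Phi(0)$, where $d=2n^2$. This is the coefficient of the product of all multiplicities for the database built on the positions of the tuple. So $\gamma$ satisfies the hypothesis of Lemma 5.3, with the value $\hat\gamma$ above.

Use one multiplicity for the positive tokens and another for the negative ones. Interpolate, and substitute $m_z=\varepsilon(z)M$. By Taylor's formula and Lemma 5.3, the coefficient of $M^d$ is $\hat\gamma\cdot\#\text{solutions}$. Lemma 6.2 supplies all the required counts. ∎

## 7 The Impact of Endogenous Relations

For the queries studied in [19], endogenous relations leave the classification unchanged.

**Theorem 7.1.** *Let $q$ be a self-join-free CQ¬, and let $Y$ be arbitrary. Then $\mathrm{SV}(q,Y)$ is solvable in polynomial time if the body of $q$ is hierarchical, and is #P-hard otherwise.*

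*Proof.* Tractability is [19, Theorem 3.1]. For hardness, call a fact *regular* if it arises from an atom of $q$ by mapping the variables to distinct constants outside $C$. Let $q^\circ$ evaluate $q$ on the regular facts only. If the image of a negated atom contains both $c$ and its duplicate, then merging them gives an irregular fact. So the argument of Lemma 2.1 shows that $q^\circ$ is duplication invariant.

Let $H$ be the body of $q$, with the negated ground atoms deleted and the other negation signs removed. Then $q^\circ(H_\rho)=1$ exactly when the positive atoms stay joined at every variable and each negated atom is split from them at some variable. By inclusion–exclusion, this is a signed sum, over sets $Z$ of negated atoms, of the indicators that the positive atoms and $Z$ stay joined. Summation against $\mu$ removes every term except the one where $Z$ has all the negated atoms. Hence $\kappa(H)=\pm1$, and Proposition 5.4 applies. ∎

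With unions and self-joins, the picture changes. Take unary relations $R,T$ and binary relations $S_1,S_2,A,B$. Let $q_*$ be the guarded UCQ¬ with the disjuncts

$$R(x),S_1(x,y)\qquad\text{and}\qquad S_2(x,y),T(y),$$

and with further disjuncts stating that the set of binary relations that hold on some pair $(x,y)$ is nonempty and is none of

$$\{B\},\quad\{S_2\},\quad\{S_2,A\},\quad\{S_1,A,B\},\quad\{S_1,S_2,A,B\}.$$

**Theorem 7.2.** *$\mathrm{SV}(q_*,Y)$ is solvable in polynomial time if $A,B\in Y$, and is #P-hard otherwise. The subsets of a database that satisfy $q_*$ can be counted in polynomial time, while evaluating $q_*$ on tuple-independent probabilistic databases is #P-hard.*

*Proof.* Let $F=1-q_*$, and consider $\sum_{E\subseteq D}F(E)w^E$. Fix the unary facts of $E$. For a pair $(u,v)$, let $\xi$ and $\eta$ indicate that $R(u)$ and $T(v)$ are absent. Let $s_1,s_2,a,b$ be the weights of the binary facts on the pair, with weight zero for facts outside $D$. The pair contributes the factor

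$$(1+b)+\xi s_1ab+\eta s_2(1+a)+\xi\eta s_1s_2ab,$$

which equals

$$\frac{(1+b+\xi s_1ab)\big(1+b+\eta s_2(1+a)\big)+\xi\eta\,s_1s_2\,ab(b-a)}{1+b}.$$

If $A,B\in Y$, then $a,b\in\{0,t\}$, and so $ab(b-a)=0$. The whole sum then factors into one sum for each $R(u)$, one sum for each $T(v)$, and the terms $(1+b)^{-1}$. With the weights $t,t'$ of Section 4, this gives all $N_k(D,F)$ in polynomial time. The Shapley values and the number of satisfying subsets follow.

Otherwise, $a$ and $b$ are distinct indeterminates under admissible weights. The query $F$ is multiplicative over disjoint unions, and $F(E)=q_*(E\oplus W)-q_*(E)$ for any $W$ that satisfies $q_*$. So $F$ is an algebra homomorphism on $\mathcal A_\emptyset$. Let $U$ have one row, one column and all six facts. Then

$$F\big(z(U)z(U_{uv})-z(U_u)z(U_v)\big)=w_{R(u)}w_{T(v)}\,s_1s_2\,ab(b-a)\ne0.$$

By Lemma 4.1, $q_*$ is not $Y$-hierarchical, and Theorem 3.3 gives hardness. Finally, the Shapley value reduces to probabilistic evaluation for every Boolean query [10]. ∎

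## 8 Concluding Remarks

We have classified the exact computation of the Shapley value, for every choice of endogenous relations, over all duplication-invariant queries and all UCQ¬s. The frontier depends on this choice and can differ from that of probabilistic evaluation.

Three questions remain. First, our criterion is semantic. For a UCQ¬, its failure has a finite, checkable witness, but we do not give a decision procedure. Second, Proposition 6.1 uses advice, and we do not know how to remove it. Third, we have not classified first-order queries with equality, nor equality-free first-order queries in general over databases whose facts may repeat a value.
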